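# The IFO Complexity of Regularized Nonconvex Linear Models, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study nonconvex finite sums with known convex regularizers and linear constraints, where each of the $n$ losses is an unknown $L$-smooth function of $k$ known linear scores of $x\in\mathbb R^d$. Let $T=L\Delta/\epsilon\ge4$, where $\Delta$ bounds the initial gap and $\epsilon$ is the target squared stationarity residual, and let $\bar d=\min\{n,d\}$. For general smooth losses, the incremental first-order oracle (IFO) complexity $n+\sqrt n\,T$ of SPIDER is optimal. We prove that it is not optimal for $k=1$. A deterministic method needs only $O(n\sqrt T)$ calls in every dimension, and a randomized one needs $\tilde O(n+n^{3/4}\bar d^{1/4}\sqrt T)$.

When $\bar d\ge C\log^2(nT)$, we prove matching lower bounds. For $k=1$, the randomized complexity is $\tilde\Theta(n+\min\{\sqrt n\,T,\ n^{3/4}\bar d^{1/4}\sqrt T\})$ and the deterministic complexity is $\tilde\Theta(n\sqrt T)$. For every $k\ge2$, they are $\tilde\Theta(n+\sqrt n\,T)$ and $\tilde\Theta(nT)$.

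The oracle returns values and gradients, and only its calls are counted. Our method is not claimed to run in polynomial time, and our lower bounds use a purpose-built convex regularizer.

## 1. Introduction

Many structured learning tasks take the form

$$\min_{x,\,y_{[m]}}\ \frac1n\sum_{i=1}^nf_i(x)+\sum_{j=1}^mg_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c,\tag{1}$$

with smooth nonconvex losses $f_i$ and convex regularizers $g_j$. Huang, Chen and Huang (2019) asked whether sampling lowers the IFO complexity of ADMM on (1), and by how much. They proposed SPIDER-ADMM, with the bound $O(n+\sqrt n\,\epsilon^{-1})$, against $O(n\epsilon^{-1})$ for deterministic ADMM.

For unrestricted losses, both orders are now known to be optimal. Carmon et al. (2020) settled the dependence on $\epsilon$. Fang et al. (2018) and Zhou and Gu (2019) proved the factor $\sqrt n$ under mean-squared smoothness, and Peng et al. (2026) proved it under individual smoothness. Emmenegger et al. (2022) treated deterministic methods. Grid and trapping methods beat the exponent of $\epsilon$ in fixed dimension (Vavasis, 1993; Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023), but their gain disappears as $d$ grows.

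The losses that motivate (1) are far from unrestricted. In the graph-guided classification experiment of Huang et al., $f_i$ depends on one score $a_i^Tx$. In their multi-task experiment, the data term depends on one score per class. The lower bounds above do not cover such losses, which leaves two questions:

- Is $\sqrt n\,\epsilon^{-1}$ the true complexity of (1) for linear models?
- How much can randomization save on these models?

We answer both, up to logarithmic factors.

**Table 1.** IFO complexity of (1), up to logarithmic factors. The last two rows assume $T\ge4$ and $\bar d\ge C\log^2(nT)$.

| Losses | Deterministic | Randomized | Reference |
|---|---|---|---|
| General | $nT$ | $n+\sqrt n\,T$ | Works cited above |
| One score | $n\sqrt T$ | $n+\min\{\sqrt n\,T,\ n^{3/4}\bar d^{1/4}\sqrt T\}$ | Theorem 3 |
| $k\ge2$ scores | $nT$ | $n+\sqrt n\,T$ | Theorem 3 |

### Challenges and Contributions

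An algorithm can tabulate a loss with one score on an interval, and so learn it on a whole ball of $\mathbb R^d$. The usual lower bounds hide one new direction per step, and this device is no longer available. A hard instance has to stay hard for an algorithm that can search entire balls. Our contributions are as follows.

1. For one score, we give a method whose complexity scales as $\epsilon^{-1/2}$ rather than $\epsilon^{-1}$, in every dimension. It needs no convexity of the losses, no higher smoothness and no rank condition on $A$.
2. We prove matching lower bounds against all algorithms. The hard objective forces every stationary point to encode the evaluation of a binary tree, whose labels are hidden by a code.
3. We show that two scores restore the general complexity, already in dimension $O(\log^2(nT))$.

The method combines the idea of Ekeland's principle (1974), used much as in the trapping methods above, with multilevel sampling (Heinrich and Sindambiwe, 1999). The lower bound borrows tree evaluation by pebbling (Cook et al., 2012) and coset coding (Ozarow and Wyner, 1984). It also spreads a weak signal over many components, as in Peng et al. (2026), and uses a deterministic adversary in the style of Woodworth and Srebro (2016).

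### Notations

We write $f=\frac1n\sum_if_i$, $T=L\Delta/\epsilon$, $\bar d=\min\{n,d\}$ and $\ell=\log(nT)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $e_1$ is the first coordinate vector. The letter $C$ denotes absolute constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$.

## 2. Preliminaries

In this section, we fix the problem class and the oracle model.

**Definition 1.** Let $\mathcal L=f(x)+\sum_jg_j(y_j)-\langle z,Ax+\sum_jB_jy_j-c\rangle$. A point $(x,y_{[m]},z)$ is $\epsilon$-stationary if $\mathbb E[\mathrm{dist}(0,\partial\mathcal L(x,y_{[m]},z))^2]\le\epsilon$. Here $\partial\mathcal L$ collects the partial subdifferentials in all variables.

**Assumption 1.** Each loss is $f_i(x)=\phi_i(U_ix)$, where $U_i\in\mathbb R^{k\times d}$, $\|U_i\|\le1$, and $\nabla\phi_i$ is $L$-Lipschitz. For $k=1$ we write $U_i=a_i^T$.

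**Assumption 2.** The $g_j$ are closed, proper and convex, and some feasible point has $y_j\in\mathrm{ri}\,\mathrm{dom}\,g_j$ for all $j$. The convex function
$$h(x)=\inf\Big\{\sum_jg_j(y_j):Ax+\sum_jB_jy_j=c\Big\}$$
is closed and proper, and the infimum is attained when finite.

**Assumption 3.** With $F=f+h$, the given point $x_0$ satisfies $F(x_0)-\inf F\le\Delta$.

Assumption 2 holds, for example, for the constraint $y=Ax$ with any finite convex $g$.

**Definition 2.** An IFO call at $(i,x)\in[n]\times\mathbb R^d$ returns $f_i(x)$ and $\nabla f_i(x)$ (Agarwal and Bottou, 2015). An algorithm knows all problem data except the $\phi_i$. The IFO complexity is the least worst-case number of calls with which an algorithm returns an $\epsilon$-stationary point under Assumptions 1–3.

Let $\mathcal G(x)=\mathrm{dist}(0,\nabla f(x)+\partial h(x))$.

**Lemma 1.** (i) From $x$ with $\mathcal G(x)<\infty$ and from $\nabla f(x)$, one can construct $y_{[m]},z$ with $\mathrm{dist}(0,\partial\mathcal L)\le\mathcal G(x)$.

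(ii) If $m=1$, $A=-B_1=LI$ and $c=0$, then $h=g_1$ and $\mathcal G(y)^2\le3\,\mathrm{dist}(0,\partial\mathcal L(x,y,z))^2$.

*Proof.* (i) Choose $-\xi\in\partial h(x)$ with $\|\nabla f(x)-\xi\|=\mathcal G(x)$, and choose $y_{[m]}$ attaining $h(x)$. Then $(x,y_{[m]})$ minimizes $\langle\xi,x'\rangle+\sum_jg_j(y'_j)$ subject to the constraint. By Rockafellar (1970, Theorem 28.2), there is a multiplier $z$ with $A^Tz=\xi$ and $B_j^Tz\in\partial g_j(y_j)$.

(ii) We have $\mathcal G(y)\le\|\nabla f(x)-Lz\|+\mathrm{dist}(0,\partial g_1(y)+Lz)+L\|x-y\|$. These three terms are the blocks of the residual. ∎

## 3. Multilevel Interpolation Method

In this section, we describe the method for $k=1$. Each stage builds a model of $f$ on a ball and minimizes it with a distance penalty. The model uses every loss on a coarse grid, and fewer losses on finer grids.

Let $I_\tau\phi$ be the piecewise linear interpolant of $\phi$ on $\tau\mathbb Z$. Given a mesh $\tau$ and a depth $K\ge0$, put $\tau_t=2^{K-t}\tau$. For $t=1,\dots,K$, draw a multiset $\mathcal I_t$ of $n_t=\lceil n8^{-t}\rceil$ independent uniform indices. The model is

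$$\tilde f(x)=\frac1n\sum_{i=1}^nI_{\tau_0}\phi_i(a_i^Tx)+\sum_{t=1}^K\frac1{n_t}\sum_{i\in\mathcal I_t}\big(I_{\tau_t}\phi_i-I_{\tau_{t-1}}\phi_i\big)(a_i^Tx).\tag{2}$$

One call, at $x=sa_i/\|a_i\|^2$, gives the grid value $\phi_i(s)$. Losses with $a_i=0$ are constants.

**Algorithm 1** Multilevel Interpolation

1. **Input:** $x_0,L,\Delta,\epsilon,K$. Set $\lambda_0=0$ and $S=\lceil\log_4(128T)\rceil$.
2. **For** $s=0,\dots,S-1$:
   - Set $\Delta_s=4^{-s}\Delta$, $\mu_s=\frac{\sqrt\epsilon}{48}(2/3)^s$, $\lambda_{s+1}=\lambda_s+\mu_s$ and $R_s=\Delta_s/\mu_s$.
   - Build (2) on the ball $\mathcal B_s=\{x:\|x-x_s\|\le R_s\}$, with $\tau=\sqrt{\Delta_s/(2L)}$ and fresh samples.
   - Let $x_{s+1}$ minimize $\tilde f(x)+h(x)+\lambda_{s+1}\|x-x_s\|$ over $\mathcal B_s$.
3. **Output:** $x^+=\mathrm{prox}_{h/L}(x_S-\nabla f(x_S)/L)$, completed by Lemma 1(i).

For $K=0$ the method is deterministic. The minimization in step 2 is global and nonconvex. It uses no oracle calls, but it may be computationally expensive.

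## 4. Theoretical Analysis

In this section, we analyze Algorithm 1, construct the hard instances, and derive the optimal complexity.

### 4.1. Convergence Analysis of the Multilevel Interpolation Method

Let $\mathcal D=Cd\ell$ with $C$ large enough. We call $K$ *admissible* if $K=0$ or $16^K\le n/(1600\mathcal D)$. At stage $s$ we have

$$R_s/\tau=\sqrt{2L\Delta_s}/\mu_s\le68\sqrt T\,(3/4)^s.\tag{3}$$

**Lemma 2.** Let $T\ge4$ and let $K$ be admissible. With probability at least $1-1/(32\sqrt n\,T)$, every stage has $\sup_{\mathcal B_s}|\tilde f-f|\le\Delta_s/8$. For $K=0$ this holds surely. In all cases, $\sup_{\mathcal B_s}|\tilde f-f|\le\sqrt n\,\Delta_s/4$.

*Proof.* We have $|I_\tau\phi_i-\phi_i|\le L\tau^2/8$. The expectation of (2) telescopes, so it is within $L\tau^2/8$ of $f$.

The difference $I_{\tau_t}\phi_i-I_{\tau_{t-1}}\phi_i$ vanishes at the coarse nodes, and has magnitude at most $L\tau_t^2/2$ at the new nodes. Thus it is bounded by $L\tau_t^2/2$ and is $(L\tau_t/2)$-Lipschitz. By Hoeffding's inequality, the $t$-th sample mean at a fixed $x$ deviates by more than $L\tau_t^2\sqrt{\mathcal D/n_t}$ with probability at most $2e^{-2\mathcal D}$.

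By (3), $\mathcal B_s$ has a $(\tau/\sqrt n)$-net with at most $(1+136\sqrt{nT})^d$ points. Moving to the net changes the deviation by at most $L\tau_t\tau/\sqrt n\le L\tau_t^2/\sqrt{n_t}$. Take a union bound over the net, the levels and the stages. With the stated probability, the total deviation is at most

$$\sum_{t=1}^K2L\tau_t^2\sqrt{\mathcal D/n_t}\le2L\tau^24^K\sqrt{\mathcal D/n}\sum_{t\ge1}2^{-t/2}\le L\tau^2/8$$

when $K\ge1$. It is zero when $K=0$. The error is therefore at most $L\tau^2/4=\Delta_s/8$.

Finally, the error never exceeds $L\tau^2/8+\sum_{t=1}^KL\tau_t^2\le4^KL\tau^2/2\le\sqrt n\,\Delta_s/4$. ∎

**Lemma 3.** On the event of Lemma 2, for $0\le s\le S$ and all $x\in\mathbb R^d$,

$$F(x)\ge F(x_s)-\lambda_s\|x-x_s\|-\Delta_s.\tag{4}$$

*Proof.* For $s=0$ this is Assumption 3. Suppose (4) holds for $s$, and let $P(x)=F(x)+\lambda_{s+1}\|x-x_s\|$. Outside $\mathcal B_s$, (4) gives
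$$P(x)\ge F(x_s)+\mu_s\|x-x_s\|-\Delta_s>P(x_s).$$
Inside $\mathcal B_s$ the model error is at most $\Delta_s/8$. Hence $P(x_{s+1})\le P(x)+\Delta_s/4$ for all $x\in\mathbb R^d$. The triangle inequality now gives (4) for $s+1$. ∎

**Theorem 1.** Suppose Assumptions 1–3 hold with $k=1$ and $T\ge4$. For admissible $K$, Algorithm 1 returns an $\epsilon$-stationary point. With $K=0$ it is deterministic and makes $O(n\sqrt T)$ calls. With the largest admissible $K$, the number of calls is

$$O\big(n\log T+n^{3/4}\min\{n,d\ell\}^{1/4}\sqrt T\big).$$

*Proof.* Let $\delta=\|x^+-x_S\|$. The proximal gradient step satisfies

$$F(x^+)\le F(x_S)-L\delta^2/2,\qquad\mathcal G(x^+)\le2L\delta.\tag{5}$$

On the event of Lemma 2, (4) gives $L\delta^2/2\le\lambda_S\delta+\Delta_S$, and so $L\delta\le2\lambda_S+\sqrt{2L\Delta_S}$. Since $\lambda_S\le\sqrt\epsilon/16$ and $\Delta_S\le\epsilon/(128L)$, we obtain $\mathcal G(x^+)^2\le\epsilon/4$.

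Off this event we still have $F(x_{s+1})\le F(x_s)+\sqrt n\,\Delta_s/2$. Thus $F(x_S)-\inf F\le2\sqrt n\,\Delta$, and (5) gives $\mathcal G(x^+)^2\le16\sqrt n\,T\epsilon$. Altogether $\mathbb E\,\mathcal G(x^+)^2\le\epsilon$.

Stage $s$ makes at most
$$\sum_{t=0}^K2n8^{-t}(2R_s/\tau_t+3)=O(n+n2^{-K}R_s/\tau)$$
calls. By (3), the total is $O(n\log T+n2^{-K}\sqrt T)$. The largest admissible $K$ has $2^{-K}=O(\min\{1,(\mathcal D/n)^{1/4}\})$. ∎

**Remark 1.** Up to logarithms, Theorem 1 improves on $n+\sqrt n\,T$ as soon as $T>\sqrt{n\bar d}$.

### 4.2. Construction of the Hard Instances

In this subsection, we build an objective whose stationary points solve a search problem on a tree. Each node has one marked cell, which stores a label. The labels of two siblings add up to the offset of their parent's mark. Two *heads* per level move over the cells and can lock onto marks. Descent on the objective evaluates the tree depth first.

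**Parameters.** Fix $k\in\{1,2\}$ and integers $H\ge7$ and $J\ge J'\ge0$, with $J'=0$ if $k=2$. Put $N=2^H$, $H_1=H+1$ and $\alpha=10^{-3}$. Define

$$\psi(\xi)=\xi_1\prod_{l=1}^k(1-4\xi_l^2)_+^2,\qquad\psi_1=\partial\psi/\partial\xi_1,$$

and let $C_\psi\ge1$ be a Lipschitz constant of $\nabla\psi$. On its support, $\psi_1$ equals $1-24\xi_1^2+80\xi_1^4$, multiplied by $(1-4\xi_2^2)^2$ if $k=2$. Direct calculation shows that $\psi_1$ is even, that $|\psi_1|\le1=\psi_1(0)$, and that

$$\psi_1(\xi)\ge0.98\Rightarrow\|\xi\|_\infty\le0.06,\qquad\nabla^2\psi_1\preceq-3I\ \text{ on }\|\xi\|_\infty\le0.1.\tag{6}$$

Choose a large absolute constant $C_0$ divisible by $4000$, and then a large absolute constant $C_1$. Set

$$d_j=C_0H_14^{\min\{j,J'\}},\quad D_j=C_1H_12^j,\quad\Lambda_j=1000H_1D_j,\quad\eta=\frac1{10^4C_\psi H_1},$$
$$w_j=2^j/\lceil2^{j/k}\rceil,\qquad S_j=\big(w_j\mathbb Z\cap[0,2^j)\big)^k.$$

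Then $1\le w_j\le2^j$, $2^j\le|S_j|\le4\cdot2^j$, and $w_j\sqrt{d_j}\le2^j\sqrt{d_0}$.

**Lemma 4.** For $0\le j\le H$ there are disjoint nonempty sets $\mathcal C_{j,\sigma}\subset\{\pm1\}^{d_j}$, indexed by $\sigma\in S_{j+1}\cup\{\varnothing\}$, with the following properties.

(i) Any $\alpha d_j$ coordinates of a uniform element of $\mathcal C_{j,\sigma}$ are independent uniform signs.

(ii) Distinct words $\omega,\omega'$ in the union satisfy $|\langle\omega,\omega'\rangle|\le d_j/2$.

*Proof.* Let $q=d_j/50$, and draw a uniform $2q\times d_j$ matrix over $\mathbb F_2$. Except with probability $2^{2q+1}e^{-d_j/8}$, every nontrivial row combination has weight in $[d_j/4,3d_j/4]$. There are at most $2^{0.012d_j}$ vectors of weight at most $\alpha d_j$. Hence, except with probability $2^{0.012d_j-q}$, any $\alpha d_j$ columns of the first $q$ rows are linearly independent.

Fix a matrix with both properties. Inside its row space, take the cosets of the span of the first $q$ rows, written with signs. There are $2^q>|S_{j+1}|$ of them, and they satisfy (i) and (ii). ∎

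**Hidden data.** Level $j\in\{0,\dots,H\}$ has $2^{H+1-j}$ nodes, numbered from zero. Nodes $2i$ and $2i+1$ are siblings. For $j<H$, they are the children of node $i$ at level $j+1$. Let $v^*$ be node $0$ at level $H$.

The node $v$ with number $i$ at level $j$ has base $b(v)=8\cdot2^jie_1\in\mathbb R^k$. Its *cells* are the open cubes of side $w_j$ centered at the points of $b(v)+S_j+S_j$. We identify a cell with its level and center. Cells of one level are disjoint, and there are at most $32H_1N$ cells in all.

Give each node $v$ at level $j$ an independent uniform label $\sigma(v)\in S_{j+1}$. If $v$ has children $v_0,v_1$, its *mark* is the cell

$$\zeta(v)=b(v)+\sigma(v_0)+\sigma(v_1).$$

For a leaf, $\zeta(v)=b(v)$. Given the labels, each cell $\zeta$ at level $j$ receives an independent word $\omega_\zeta$. This word is uniform in $\mathcal C_{j,\sigma(v)}$ if $\zeta=\zeta(v)$, and uniform in $\mathcal C_{j,\varnothing}$ if $\zeta$ is not a mark.

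**Heads.** A head $a=(j,e)$, with $e\in\{0,1\}$, serves the nodes of parity $e$ at level $j$. It has a position $p_a\in\mathbb R^k$ and a state

$$(o_a,s_a,u_a)\in\mathcal P_j=\mathrm{conv}\big(\{0\}\cup\{(1,\sigma,\omega):\sigma\in S_{j+1},\ \omega\in\mathcal C_{j,\sigma}\}\big).$$

Here $o_a$ measures how far the head is locked, and $s_a$ is the label it reports. The variable $x$ consists of the blocks $(p_a,\,2^jo_a,\,s_a,\,w_ju_a)$. In these coordinates, each vertex of $\mathcal P_j$ has norm at most $(4+\sqrt{d_0})2^j$.

Let $\Phi_{a,i}(p)=\sum_\zeta\omega_{\zeta,i}\,\psi((p-\zeta)/w_j)$, where the sum is over the cells that $a$ serves. Define

$$E_a=\Lambda_j\Big[o_a-\frac1{2\eta d_j}\sum_{i=1}^{d_j}\big(\Phi_{a,i}(p_a+\eta w_ju_{a,i}e_1)-\Phi_{a,i}(p_a-\eta w_ju_{a,i}e_1)\big)\Big].$$

On $\mathcal P_j$ we have $|u_{a,i}|\le o_a\le1$. It follows that

$$E_a\ge0,\qquad\|\nabla_{p_a}E_a\|\le C_\psi\Lambda_j,\qquad o_a=0\Rightarrow\nabla_{p_a}E_a=0.\tag{7}$$

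**Control terms.** Fix a nondecreasing $C^2$ function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Gamma'\le2$. Let $\Gamma_i(o)=\Gamma(5o-i)$ for $i=1,2,3$. Put $V_j=2(j+1)D_j$ and $W_{-1}=V_{-1}=0$, and define

$$\chi_j=1-\Gamma_1(o_{j,0})+\Gamma_3(o_{j,0})\big(1-\Gamma_1(o_{j,1})\big)\in[0,1],$$
$$W_j=D_j(o_{j,0}+o_{j,1})+V_{j-1}\big(\Gamma_1(o_{j,0})+\Gamma_1(o_{j,1})\big)+\chi_jW_{j-1}.$$

We have $\Gamma_1(o_{j,0})+\Gamma_1(o_{j,1})+\chi_j\le2$ and $V_j=2V_{j-1}+2D_j$. By induction, $0\le W_j\le V_j$. With $\pi_j=\prod_{i>j}\chi_i$, differentiation then gives

$$\frac{\partial W_H}{\partial o_{j,e}}=\pi_j\frac{\partial W_j}{\partial o_{j,e}},\qquad D_j\le\frac{\partial W_j}{\partial o_{j,e}}\le(10j+1)D_j.\tag{8}$$

Let $\beta_{j,e}=8\big(2^je+\sum_{i>j}2^i\Gamma_2(o_{i,0})\big)e_1$, $Q_j=[-2^j,3\cdot2^j]^k$ and $s_{-1,e}=0$. The guide of head $a=(j,e)$ is

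$$\Psi_a=2\|p_a-\beta_a-s_{j-1,0}-s_{j-1,1}\|+(C_\psi+1)\Lambda_j\,\mathrm{dist}(p_a-\beta_a,Q_j).$$

As $o_{j,0}$ grows, it switches the lower levels off, moves them to the right subtree, and switches them on again. The objective is

$$F=\sum_a\big(E_a+\Psi_a+D_jo_a/2\big)-W_H$$

when every state lies in its polytope, and $F=+\infty$ otherwise. At $x_0$ all states are zero and $p_a=\beta_a$.

**Lemma 5.** We have $F(x_0)-\inf F\le CH_1^2N$. Moreover, for some $\kappa=CH_1^3$, we have $F=f+g$, where

$$f=\sum_a(E_a-\Lambda_jo_a)-\frac\kappa2\sum_a(2^jo_a)^2\tag{9}$$

and $g$ is closed, proper, convex and independent of the hidden data.

*Proof.* We have $F(x_0)=0$, and $F\ge-V_H$ by (7). The words enter only through $f$. It remains to bound the negative curvature of $\sum_a\Psi_a-W_H$ in the coordinates $2^jo_a$.

By (8), for $i\ge j$ the second derivative of $W_H$ in $o_{i,e'}$ and $o_{j,e}$ has magnitude at most $CH_1D_j$. After division by $2^{i+j}$, each Hessian entry is at most $CH_1^2$.

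The function $\Psi_a$ is a supremum of functions $-\langle q,\beta_a\rangle+\text{affine}$, with $\|q\|\le C\Lambda_j$. Each has a diagonal Hessian with entries of magnitude at most $C\Lambda_j2^{-i}\le CH_1^2$, because $\beta_a$ involves only levels $i>j$. There are $2H_1$ heads, so $\kappa=CH_1^3$ suffices. ∎

We use this $g$ as the single regularizer in the setting of Lemma 1(ii).

**Lemma 6.** If $\mathcal G(x)\le1$, then $p_{H,0}$ lies in the cell $\zeta(v^*)$.

*Proof.* **Step 1: first-order conditions.** Take $\rho\in\nabla f(x)+\partial g(x)$ with $\|\rho\|\le1$. We apply the chain rule for finite convex functions of smooth maps (Rockafellar and Wets, 1998, Theorem 10.6). It gives subgradients $q_a$ and $q_a'$ of the two terms of $\Psi_a$ with respect to $p_a$, where $\|q_a\|\le2$ and

$$\|\nabla_{p_a}E_a+q_a+q_a'\|\le1.\tag{10}$$

If $p_a-\beta_a\notin Q_j$, then $\|q'_a\|=(C_\psi+1)\Lambda_j$, which contradicts (7) and (10). So $p_a\in\beta_a+Q_j$, and $q_a'$ is normal to this box.

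The state of $a$ minimizes a linear function over $\mathcal P_j$, so it is a convex combination of minimizing vertices. The origin has cost zero. The vertex $(1,\sigma,\omega)$ has cost

$$\Lambda_j\Big(1-\frac{\langle\theta,\omega\rangle}{d_j}\Big)+\frac{D_j}2-\pi_j\frac{\partial W_j}{\partial o_a}+\mathrm{err},\tag{11}$$

where $\theta_i=\frac{w_j}2\sum_\pm\partial_1\Phi_{a,i}(p_a\pm\eta w_ju_{a,i}e_1)\in[-1,1]$. If $p_a=\zeta+w_j\xi$ lies in a cell $\zeta$ served by $a$, then

$$|\theta_i-\omega_{\zeta,i}\psi_1(\xi)|\le C_\psi\eta.\tag{12}$$

If $p_a$ lies in no such cell, then $|\theta_i|\le C_\psi\eta$. The term err has three parts:

- The residual $\rho$ contributes at most $(4+\sqrt{d_0})2^j$ in magnitude.
- The two guides at level $j+1$ contribute at most $4\|\sigma\|\le12\cdot2^j$ in magnitude.
- If $e=0$, the heads $a'$ at lower levels contribute $-8\cdot2^j\Gamma_2'(o_a)\sum_{a'}\langle q_{a'}+q'_{a'},e_1\rangle$.

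**Step 2: the error is small.** We prove $|\mathrm{err}|\le D_j/8$ by induction on $j$. If the third part is nonzero, then $o_a\in(2/5,3/5)$. Hence $\chi_j=0$, and $\pi_i=0$ for all $i<j$.

By the induction hypothesis and (11), every nonzero vertex of every lower head then has positive cost. So all lower states are zero, and (7) and (10) give $\|q_{a'}+q'_{a'}\|\le1$. The third part is therefore at most $160H2^j$ in magnitude. The claim follows for large $C_1$.

**Step 3: a locked head sits at a mark.** Suppose $o_a>0$. A nonzero minimizing vertex has cost at most zero. By (8) and (11), it satisfies $\langle\theta,\omega\rangle\ge0.99d_j$. By (12), $p_a=\zeta+w_j\xi$ then lies in a cell with $\psi_1(\xi)\langle\omega_\zeta,\omega\rangle\ge0.98d_j$. Lemma 4(ii) forces $\omega=\omega_\zeta$. Thus $\zeta$ is the mark of some node $v$, and

$$(o_a,s_a,u_a)=o_a(1,\sigma(v),\omega_\zeta),\qquad\|\xi\|_\infty\le0.06.$$

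With this state fixed, $E_a=\Lambda_jo_a(1-\bar\psi(\xi))$ near $p_a$, where $\bar\psi(\xi)$ is the mean of $\psi_1(\xi+te_1)$ over $|t|\le\eta o_a$. By (6), $\bar\psi$ is even and $3$-strongly concave on $\|\xi\|_\infty\le0.09$. Hence

$$\langle\nabla_{p_a}E_a,\xi\rangle\ge3\Lambda_jo_a\|\xi\|^2/w_j.\tag{13}$$

**Step 4: an active head.** Suppose $\pi_j=1$ and $\beta_a=b(v)$ for a node $v$ served by $a$. The box $b(v)+Q_j$ contains the cells of $v$ in its interior, and it meets no other cell of that level. So the mark in Step 3 can only be $\zeta(v)$. Put $\xi=(p_a-\zeta(v))/w_j$. Each of the following conditions implies $o_a=1$.

(a) *$\|\xi\|\le\eta$.* By (8), (11) and (12), the vertex $(1,\sigma(v),\omega_{\zeta(v)})$ costs at most $2C_\psi\eta\Lambda_j-3D_j/8<0$. So the origin is not a minimizer.

(b) *$o_a\ge1/5$.* Step 3 gives $q'_a=0$. Then (10) and (13) give $\|\xi\|\le5w_j/\Lambda_j\le\eta$ for large $C_1$, and (a) applies.

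(c) *$\beta_a+s_{j-1,0}+s_{j-1,1}=\zeta(v)$.* Suppose $\xi\ne0$, and pair the vector in (10) with $\xi/\|\xi\|$. The term $q_a$ gives $2$. The normal $q_a'$ gives a nonnegative number, and so does $\nabla_{p_a}E_a$, by (7) or (13). This contradicts (10). Hence $\xi=0$, and (a) applies.

**Step 5: evaluation of the tree.** We prove the following by induction on $j$. If $\pi_j=1$ and $\beta_{j,e}=b(v_e)$ for siblings $v_0,v_1$, then $o_{j,0}=o_{j,1}=1$. By Step 3, the two heads then lie in the marks of $v_0,v_1$ and report their labels.

For $j=0$ this follows from (c). Let $j\ge1$. By (b), each $o_{j,e}$ is either $1$ or less than $1/5$.

Suppose $o_{j,0}<1/5$. Then $\chi_j=1$, and the bases at level $j-1$ are those of the children of $v_0$. By induction, the heads at that level report the labels of these children. So (c) holds for $(j,0)$, which is a contradiction. Hence $o_{j,0}=1$.

Now suppose $o_{j,1}<1/5$. Again $\chi_j=1$, and the bases at level $j-1$ are those of the children of $v_1$. So (c) holds for $(j,1)$, which is also a contradiction.

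The hypothesis always holds at $j=H$, and the lemma follows. ∎

### 4.3. Lower Bound Analysis

In this subsection, we show that finding $\zeta(v^*)$ takes many calls. We begin with a simpler game. To *open* a cell is to learn whether it is a mark and, if so, the label of its node.

**Lemma 7.** An algorithm that opens at most $Q'$ cells opens $\zeta(v^*)$ with probability at most $4Q'/N$.

*Proof.* Fix the random seed of the algorithm. A node is *found* when its mark is opened. A found node is *lucky* if it is a leaf, or if one of its children was still unfound when it was found. Give a node at level $j$ the weight $2^j$. If $v^*$ is found, every leaf below it is lucky or has a lucky ancestor. The lucky nodes then have total weight at least $N$.

Consider an opening at an unfound node $v$ of level $j\ge1$ that has an unfound child. Suppose fewer than $2^{j-1}$ openings have been made at $v$. Condition on the history and on all labels except that of this child. The remaining label is uniform on $S_j$, minus the fewer than $2^{j-1}$ values excluded by the failed openings. So the opening succeeds with probability at most $2^{1-j}$. This bound is trivial for leaves. Such openings contribute expected lucky weight at most $2Q'$.

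Every other lucky node has received at least $2^{j-1}$ openings, so these nodes have total weight at most $2Q'$. Markov's inequality completes the proof. ∎

Next, we split (9) into components. Let $M=d_04^J$ and $r_j=M/d_j$, and suppose $6H_1M\le n$. For each bit $\omega_{\zeta,i}$ at level $j$, choose coefficients $\gamma_{\zeta,i,1},\dots,\gamma_{\zeta,i,r_j}$ whose average is that bit. For each head $a$, each $i\le d_j$, each $t\le r_j$ and each sign, take the component

$$\mp\frac{n\Lambda_j}{2\eta M}\sum_\zeta\gamma_{\zeta,i,t}\,\psi\Big(\frac{p_a\pm\eta w_ju_{a,i}e_1-\zeta}{w_j}\Big).\tag{14}$$

For each head, add $M$ copies of $-\frac{n\kappa}{2M}(2^jo_a)^2$. Let all remaining components be zero. The average of the $n$ components is (9). Each is a function of at most $k$ fixed linear scores, and each call depends on at most one coefficient.

For $r=r_j=1$, the coefficient is the bit $\omega$ itself. Otherwise $r$ is even, and we use one of two rules.

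- **Randomized rule.** Set $\gamma_t=\omega+4000\sqrt r\,(Z_t-\bar Z)$, where the $Z_t$ are independent standard Gaussians with average $\bar Z$.
- **Deterministic rule.** The first $r/2$ distinct coefficients requested are $0$, and the others are $2\omega$. After the run, fill in the unrequested coefficients so that half are $0$ and half are $2\omega$.

**Lemma 8.** Under either rule, an algorithm with at most $\alpha MN/400$ IFO calls outputs a point with $\mathcal G\le1$ with probability at most $0.09$.

*Proof.* The Gaussian coefficients of a bit are exchangeable. We may therefore hand them out in the order of first request without changing the law of the run.

Given $\omega=\pm1$, the first $r/2$ of them have Gaussian laws $\mu_\pm$ with a common covariance. Their means differ by $2\cdot\mathbf 1$, which has squared norm $2r$. The covariance has eigenvalue $4000^2r/2$ along $\mathbf 1$. The Mahalanobis distance is thus $1/2000$, and the total variation distance $\delta$ is at most $\alpha/4$.

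Write $\mu_\pm=(1-\delta)\mu_0+\delta\nu_\pm$. We can then flag each bit independently with probability $\delta$, and draw the first half of its coefficients from $\mu_0$ unless it is flagged. Under the deterministic rule no bit is flagged. In both cases, the value of a bit is needed only if it is flagged or more than $r/2$ of its coefficients have been requested.

The flags are independent of the words and labels. By the Chernoff bound, some cell has more than $\alpha d_j/2$ flagged bits with probability at most $32H_1Ne^{-\alpha d_0/12}\le0.01$. Assume that this does not happen.

We now simulate the run in the game of Lemma 7. Open a cell when it receives its $(\alpha M/4)$-th call. Before then, at most $(\alpha M/4)/(r_j/2)=\alpha d_j/2$ of its bits have had more than half of their coefficients requested. So at most $\alpha d_j$ of its bits are needed.

By Lemma 4(i), each newly needed bit is a fair coin, even given all labels and earlier answers. The simulator draws it as such. After opening the cell, it knows the coset and draws the rest of the word from its conditional law. The simulation is therefore exact.

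Finally, open the cell containing the output coordinate $p_{H,0}$, if there is one. At most $N/100+1$ cells are opened in total. By Lemmas 6 and 7, the success probability is at most $0.01+0.04+4/N\le0.09$. ∎

**Theorem 2.** There is an absolute constant $C$ with the following property. If $T\ge4$ and $\bar d\ge C\ell^2$, each IFO complexity in the last two rows of Table 1 is at least the displayed expression divided by $C\ell^8$.

*Proof.* It suffices to treat $k\in\{1,2\}$, in the setting of Lemma 1(ii). Unused scores and coordinates can be added freely.

**The term $n$.** Take $g=0$, $x_0=0$, and
$$f_i(x)=\tfrac L2x_1^2-n\vartheta\sqrt{2L\Delta}\,x_1\mathbf 1_{\{i=i^*\}},$$
where $i^*\in[n]$ and $\vartheta=\pm1$ are uniform. The gap is $\Delta$. With at most $n/2$ calls, the index $i^*$ is missed with probability at least $1/2$, and then the output is independent of $\vartheta$. Hence $\mathbb E\,\mathcal G^2\ge L\Delta>3\epsilon$. By Lemma 1(ii), more than $n/2$ calls are needed.

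**Smoothness of the tree instance.** Let $128\le N\le T$, so that $H_1\le C\ell$. Take the largest $J$ with $6H_1d_04^J\le n$. In the randomized case with $k=1$, take the largest $J'$ with $6H_1d_04^{J'}\le\bar d$. In the other cases take $J'=0$.

These choices exist because $\bar d\ge C\ell^2$. The instance has dimension at most $d$, and $n/M\le24H_1$. The score maps in (14) have norm at most $\sqrt2$. After normalizing them, Assumption 1 holds with constant

$$CH_1^4\max_j\Big(\frac{2^j}{w_j^2}\max_{\text{level }j}|\gamma|\Big).\tag{15}$$

Under the deterministic rule, $|\gamma|\le2$. Under the randomized rule, there are at most $6nN$ coefficients. With probability at least $0.99$, all of them satisfy $|\gamma|\le C\sqrt{r_j\ell}$.

For $k=2$ we have $2^j/w_j^2\le4$ and $r_j\le n$. For $k=1$ we have $w_j=1$ and, in the randomized case,
$$2^j\sqrt{r_j}=2^{J+(j-J')_+}\le\max\big\{\sqrt n,\ 2N\sqrt{n/\bar d}\big\}.$$
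Thus (15) is at most $L_0=C\ell^5\Xi$, with $\Xi$ as in the table below. By Lemma 5, the gap is at most $\Delta_0=C\ell^2N$.

| Case | $\Xi$ | Solution $N^*$ of $N\Xi=T'$ |
|---|---|---|
| $k=1$, randomized | $\max\{\sqrt n,\ N\sqrt{n/\bar d}\}$ | $\min\{T'/\sqrt n,\ (\bar d/n)^{1/4}\sqrt{T'}\}$ |
| $k=1$, deterministic | $N$ | $\sqrt{T'}$ |
| $k=2$, randomized | $\sqrt n$ | $T'/\sqrt n$ |
| $k=2$, deterministic | $1$ | $T'$ |

Here $T'=T/(C\ell^7)$, with $C$ chosen so that $N\Xi\le T'$ implies $6L_0\Delta_0\le T$.

**Scaling.** Suppose $N^*\ge128$, and let $N$ be the largest power of two not exceeding $N^*$. Replace $F$, and likewise all its parts, by

$$\frac{6\epsilon L_0}{L}\,F\Big(\frac{Lx}{\sqrt{6\epsilon}\,L_0}\Big).$$

The smoothness constant becomes at most $L$, and the gap becomes at most $6\epsilon L_0\Delta_0/L\le\Delta$. The condition $\mathcal G>1$ becomes $\mathcal G^2>6\epsilon$. By Lemma 1(ii), this implies a squared residual above $2\epsilon$.

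Consider an algorithm limited to $\alpha MN/400$ calls. In the randomized case, Lemma 8 shows that with probability at least $0.9$ the instance satisfies the assumptions and the squared residual exceeds $2\epsilon$. So on some valid instance the expected squared residual exceeds $\epsilon$.

In the deterministic case, the run fails for some choice of labels and words. The completed coefficients define a fixed instance, on which the algorithm makes the same run.

The complexity is therefore at least $\alpha MN/400\ge nN^*/(C\ell)$. If $N^*<128$, the bound $nN^*/(C\ell)$ follows from the term $n$. Substituting $N^*$ and combining with that term proves the theorem. ∎

### 4.4. Optimal IFO Complexity

The remaining upper bounds are known for composite problems (see Pham et al., 2020). We include a short proof in our setting.

**Lemma 9.** Under Assumptions 1–3 with $T\ge4$, the randomized complexity is $O(n+\sqrt n\,T)$ and the deterministic complexity is $O(nT)$.

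*Proof.* Let $x_{t+1}=\mathrm{prox}_{h/(3L)}(x_t-v_t/(3L))$, where $v_t$ is the SPIDER estimator with period and batch size $\lceil\sqrt n\rceil$. That is, $v_t=\nabla f(x_t)$ at the start of each period. Otherwise, $v_t-v_{t-1}$ is a fresh batch mean of $\nabla f_i(x_t)-\nabla f_i(x_{t-1})$.

Put $\delta_t=\|x_{t+1}-x_t\|$ and $\varepsilon_t=\|v_t-\nabla f(x_t)\|$. Within a period, the error increments are orthogonal, with second moments at most $L^2\mathbb E\delta_{t-1}^2/\lceil\sqrt n\rceil$ (Fang et al., 2018). Hence $\sum_t\mathbb E\varepsilon_t^2\le L^2\sum_t\mathbb E\delta_t^2$. The proximal step gives

$$F(x_{t+1})\le F(x_t)-2L\delta_t^2+\frac{\varepsilon_t^2}{2L},\qquad\mathcal G(x_{t+1})\le4L\delta_t+\varepsilon_t.$$

Summing gives $\sum_t\mathbb E\delta_t^2\le2\Delta/(3L)$, and then $\sum_t\mathbb E\,\mathcal G(x_{t+1})^2\le17L\Delta$. Run $\lceil17T\rceil$ steps and return a uniformly chosen iterate. For the deterministic bound, use exact gradients and return the iterate with the least $\mathcal G$. ∎

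Theorems 1 and 2 and Lemma 9 together give the main result.

**Theorem 3.** Let $T\ge4$ and $\bar d\ge C\log^2(nT)$. Under Assumptions 1–3, the IFO complexity of (1) is as follows.

(i) For $k=1$, it is $\tilde\Theta(n\sqrt T)$ for deterministic algorithms. For randomized algorithms, it is
$$\tilde\Theta\Big(n+\min\big\{\sqrt n\,T,\ n^{3/4}\bar d^{1/4}\sqrt T\big\}\Big).$$

(ii) For $k\ge2$, it is $\tilde\Theta(nT)$ for deterministic algorithms and $\tilde\Theta(n+\sqrt n\,T)$ for randomized algorithms.

**Remark 2.** In this range, and up to logarithms, SPIDER is optimal for one score exactly when $T\le\sqrt{n\bar d}$. For one score, randomization saves at most a factor $n^{1/4}$, reached at $T=\sqrt n$. It saves nothing when both $d\ge n$ and $T\ge n$. For two or more scores, it saves the full factor $\sqrt n$ whenever $T\ge\sqrt n$.

## 5. Conclusion

We determined the IFO complexity of (1) for losses of linear scores, up to logarithmic factors, when $\min\{n,d\}\ge C\log^2(nT)$. One score halves the exponent of $1/\epsilon$ at high accuracy, while two scores are as hard as general losses.

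Our upper bounds hold for every regularizer satisfying Assumption 2. Our lower bounds concern the worst such regularizer, so they do not settle the cases $g=0$ or $g=\|\cdot\|_1$. We also leave open whether the query bounds of Theorem 1 can be attained in polynomial time.

## References

Agarwal, A. and Bottou, L. A lower bound for the optimization of finite sums. *ICML*, 2015.

Bubeck, S. and Mikulincer, D. How to trap a gradient flow. *COLT*, 2020.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Cook, S., McKenzie, P., Wehr, D., Braverman, M., and Santhanam, R. Pebbles and branching programs for tree evaluation. *ACM Transactions on Computation Theory*, 2012.

Ekeland, I. On the variational principle. *Journal of Mathematical Analysis and Applications*, 1974.

Emmenegger, N., Kyng, R., and Zehmakan, A. N. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. *AISTATS*, 2022. arXiv:2103.05138.

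Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Heinrich, S. and Sindambiwe, E. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 1999.

Hollender, A. and Zampetakis, M. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

Huang, F., Chen, S., and Huang, H. Faster stochastic alternating direction method of multipliers for nonconvex optimization. *ICML*, 2019. arXiv:2008.01296.

Ozarow, L. H. and Wyner, A. D. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 1984.

Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

Pham, N. H., Nguyen, L. M., Phan, D. T., and Tran-Dinh, Q. ProxSARAH: An efficient algorithmic framework for stochastic composite nonconvex optimization. *JMLR*, 2020.

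Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.

Vavasis, S. A. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Zhou, D. and Gu, Q. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.
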